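# The Box Against Every Readout

Claude

*Autonomous unpublished manuscript*

### Sharp Thresholds for Computation in Superposition on Incoherent Dictionaries

**Abstract.** Li et al. (2026) found the dimension at which one threshold layer reliably computes a Boolean gate on all tuples of features stored in a Gaussian superposition. Their converse requires all gates to share their weights and bias, and they asked whether it extends to gate-local rules. We prove that it does. We then let every readout depend on the whole dictionary, and replace the Gaussian dictionary by any incoherent one with balanced leverage. If $D$ is their threshold and $m$ is the number of features, the sharp threshold becomes $(1/D+1/m)^{-1}$, both for reliability and for the expected error count. This covers independent sub-Gaussian entries when $\log m=o(\sqrt k)$, where $k$ features are active. The coherence condition cannot be relaxed: explicit dictionaries at its boundary beat the reliability threshold.

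**Keywords:** computation in superposition, threshold circuits, sharp thresholds, leverage, universality

## 1 Introduction

A vector in $\mathbb R^d$ stores $k$ active features out of $m$ as a sum of dictionary columns. A layer of threshold units must read from it the value of a Boolean gate on every tuple of features. A trained layer can tune each unit separately, using everything it knows about the dictionary. How small can $d$ be for such a layer?

Take pairwise conjunction, with $\lambda_1=\sqrt{2\log k}$ and $\lambda_0=\sqrt{2\log(m-k)}$. The box law of Li et al. (2026) says that, on a Gaussian dictionary, the probes $e_i+e_j$ with the best shared bias become reliable at $d=kV_{\rm box}$, where $V_{\rm box}=(3\lambda_1+\lambda_0)^2$. It does not exclude better probes. Table 1 shows what they can gain. Adapting a unit to its own columns gains nothing to first order. Adapting it to the whole dictionary adds $1/m$ to the reciprocal of the threshold. At $m=32k\log k$, for example, local rules need about $m$ dimensions, while the best readouts need about $m/2$.

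**Table 1.** Sharp reliability thresholds, for every threshold gate.

| Dictionary | Readouts | Threshold | Source |
|---|---|---|---|
| Gaussian | shared weights and bias | $kV_{\rm box}$ | Li et al. (2026) |
| Gaussian | all gate-local rules | $kV_{\rm box}$ | Theorem 3.1 |
| incoherent and balanced | arbitrary | $\bigl(\frac1{kV_{\rm box}}+\frac1m\bigr)^{-1}$ | Theorem 4.2 |
| sub-Gaussian, $\log m=o(\sqrt k)$ | arbitrary | $\bigl(\frac1{kV_{\rm box}}+\frac1m\bigr)^{-1}$ | Theorem 5.1 |

Error probabilities of single gates cannot prove these converses, because a reliable layer may have a diverging expected error count. We use the geometry instead. Below the threshold, no hyperplane separates the boxes around accepted inputs from those around rejected inputs. For each gate and each box corner we plant a law that moves the gate's inputs to that corner. Whatever the remaining noise does, the gate is wrong at some corner. We then show that a typical input contains one of these planted errors.

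**Results.** Theorem 3.1 proves the gate-local converse throughout the range of the original box law. Theorem 4.2, our main result, proves the box and ball laws against arbitrary readouts on deterministic dictionaries. Theorem 5.1 deduces universality in the entry law. Proposition 6.1 shows that the coherence hypothesis is sharp, and Proposition 6.2 shows that without it even the order $k\log m$ can fail.

**Previous work.** The model descends from Elhage et al. (2022), Hänni et al. (2024) and Adler and Shavit (2024). The two criteria, their geometries and the constants $V_{\rm box},V_{\rm ball}$ are due to Li et al. (2026), who leave open the gate-local reliability converse and non-Gaussian reliability. Garg et al. (2026) prove lower bounds for worst-case supports. For random or fixed supports, Ivanitskiy et al. (2026) and Vompa (2026) give sufficient dimensions of order $k\log m$. The former apply Bernstein's inequality to incoherent frames, as our upper bound does.

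The probes in that upper bound are known to minimize mean-square cross-talk; see Borobia et al. (2026). Their gain over matched filters is familiar in multiuser detection (Tse and Hanly, 1999). Our converse shows that no other probes are reliable at a smaller first-order dimension. It uses a truncated second moment of planted likelihood ratios, a standard method in detection (Ingster and Suslina, 2003). Our coherence condition resembles that of Berman (1964) for Gaussian extremes.

## 2 Model and criteria

Let $E=[e_1|\cdots|e_m]\in\mathbb R^{d\times m}$. Let $S$ be an independent uniform $k$-subset of $[m]$, and put $x=\mathbf 1_S$, $u=Ex$ and $p=k/m$. We always assume $k\to\infty$ and $p\to0$, and we fix $\varepsilon\in(0,1)$. The dictionary is *Gaussian* if its entries are independent $N(0,1/d)$.

**Gates and classes.** Fix a nonconstant threshold function $g:\{0,1\}^r\to\{0,1\}$. Each ordered tuple $I$ of $r$ distinct features is a gate, with class $z=x_I$ and target $g(z)$. Class $z$ contains $N_z=(k)_{|z|}(m-k)_{r-|z|}$ gates, in falling-factorial notation.

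**Readouts.** Gate $I$ outputs $\mathbf 1\{\langle w_I,u\rangle>\theta_I\}$. *Arbitrary readouts* choose $(w_I,\theta_I)$ from $I$, $E$ and independent randomness. A *gate-local* rule sees only the columns $E_I$ of the dictionary. A *canonical* rule has $w_I=E_Ia$ and $\theta_I=\theta$ for one pair $(a,\theta)$.

**Error criteria.** Let $X$ be the number of wrong outputs. The *box criterion*, or reliability, holds if $\mathbb P(X=0)\to1$ and fails if $\mathbb P(X=0)\to0$. The *ball criterion* holds if $\mathbb EX\to0$ and fails if $\mathbb EX\to\infty$.

**Levels and prices.** Put $n_1=k$, $n_0=m-k$ and $\lambda_\sigma=\sqrt{2\log n_\sigma}$. A pair $(a,\theta)$ represents $g$ if all margins $s_z=(2g(z)-1)(\langle a,z\rangle-\theta)$ are positive. The support functions of the box and the ball are
$$h_z^{\rm box}(a)=\sum_l|a_l|\lambda_{z_l},\qquad h_z^{\rm ball}(a)=\|a\|\sqrt{2\log N_z}.$$
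For $\bullet\in\{{\rm box},{\rm ball}\}$, with the infimum over representations, define
$$V_\bullet=\inf_{(a,\theta)}\max_z\frac{h_z^\bullet(a)^2}{s_z^2},\qquad d_\bullet=\Bigl(\frac1{kV_\bullet}+\frac1m\Bigr)^{-1}.$$
For the gate $\mathbf 1\{|z|\ge t\}$, Li et al. (2026, Theorem 6.1) compute $V_{\rm box}=((2t-1)\lambda_1+(2r-2t+1)\lambda_0)^2$.

## 3 Gate-local rules

On a Gaussian dictionary, some canonical rule is reliable once $d\ge(1+\varepsilon)kV_{\rm box}$ (Li et al., 2026, Theorem 5.4). Their converse excludes every shared pair $(a,\theta)$, even one chosen after seeing the input. We exclude rules that vary from gate to gate.

**Theorem 3.1 (Local box law).** *Let $E$ be Gaussian and $d\le(1-\varepsilon)kV_{\rm box}$. Then every gate-local rule has $\mathbb P(X=0)\to0$.*

*Proof sketch.* Planting a corner correlates a gate's columns with $u$ only at order $k^{-1/2}$. Gaussian maximal correlation then shows that, for most stored vectors, some corner gives an error with constant conditional probability. Each planted column costs less relative entropy than the logarithm of its pool size. A wrong gate can therefore be assembled from actual features, one position at a time. The full proof is in Appendix B.

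Thus $kV_{\rm box}$ is the sharp gate-local threshold, with no further condition on $m$.

## 4 Arbitrary readouts: the hat matrix

Let $L\subseteq\mathbb R^m$ be spanned by the rows of $E$ and the all-ones vector $\mathbf 1$. Since $\langle\mathbf 1,x\rangle=k$, the possible readouts are exactly the functions $\mathbf 1\{\langle v,x\rangle>\theta\}$ with $v\in L$. Let $P$ be the orthogonal projection onto $L$. Its diagonal entries are the *leverages*.

**Definition 4.1 (Incoherence).** Put $\kappa=p^{-1}\max_{i\ne j}|P_{ij}|$. A sequence of dictionaries is *incoherent* if $\kappa\to0$ and $\limsup\max_iP_{ii}<1$. It is *balanced* if $P_{ii}=(1+o(1))d/m$ uniformly in $i$.

For a unit-norm tight frame with $E\mathbf 1=0$ and $d\asymp k\log m$, the condition $\kappa\to0$ says that $\max_{i\ne j}|\langle e_i,e_j\rangle|=o(1/\log m)$.

**Theorem 4.2 (Box and ball laws for arbitrary readouts).** *Let $E$ be a deterministic incoherent sequence, and let $\bullet\in\{{\rm box},{\rm ball}\}$.*

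*(i) If $d\le(1-\varepsilon)d_\bullet$, then criterion $\bullet$ fails for every choice of readouts.*

*(ii) If $\min_iP_{ii}\ge(1+\varepsilon)d_\bullet/m$, then criterion $\bullet$ holds for a common representation applied to the reads $R_i=(Px)_i/P_{ii}$.*

*In particular, $d_\bullet$ is the sharp threshold for balanced incoherent dictionaries.*

*Proof sketch.* Every $v\in L$ satisfies $v_i=\sum_{j\ne i}P_{ij}v_j/(1-P_{ii})$. Changing the other activation probabilities by factors $1+O(\kappa)$ therefore imitates a shift $y$ in $x_i$, in the mean of every probe at once. The entropy cost is about $y^2V_i/2$, where
$$V_i=\frac{P_{ii}}{p(1-P_{ii})}.$$
Below $d_\bullet$, a constant fraction of the features have $V_i<V_\bullet$, so the corners are affordable. Weight each planted error by its likelihood ratio. For the box, the normalized count has mean near one and second moment at most $1+o(1)$. Part (ii) follows from Bernstein's inequality. The full proof is in Appendix C.

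Part (i) does not assume balance, so no incoherent design beats $d_\bullet$. Equiangular tight frames with $E\mathbf 1=0$ have $\kappa\le(1+\sqrt d)/k$. Both parts apply to them when $d=o(k^2)$ and $\limsup d/m<1$.

## 5 Random dictionaries

**Theorem 5.1 (Universality).** *Let the entries of $\sqrt d\,E$ be independent with a fixed centered, variance-one, sub-Gaussian law, and let $\log m=o(\sqrt k)$. If $d\ge(1+\varepsilon)d_\bullet$, some readouts satisfy criterion $\bullet$. If $d\le(1-\varepsilon)d_\bullet$, it fails for arbitrary readouts.*

*Proof sketch.* Near the threshold, leaving out two columns shows that $E$ is balanced with $\kappa=O(\log m/\sqrt k)$. Other dimensions reduce to this case by adding or deleting rows, or by inverting $E$. See Appendix D.

When $m\gg k\log k$ we have $d_\bullet\sim kV_\bullet$. In that part of the range, both Gaussian constants survive a change of entry law and the removal of all restrictions on the readouts.

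## 6 Coherent dictionaries

The condition $\kappa\to0$ cannot be replaced by any constant bound.

**Proposition 6.1 (Sharpness).** *For every $g$ and $\kappa_0>0$ there are $\delta>0$ and a sequence $(k,m,E)$ with $\kappa\le\kappa_0$, $\max_iP_{ii}\to0$ and $d\le(1-\delta)d_{\rm box}$ on which some readouts are reliable.*

*Proof sketch.* Encode a point of an affine plane by lines through it, as in the codes of Kautz and Singleton (1964). The interference then obeys Poisson tail bounds. At equal variance and equal small tail exponents, these confine it to a shorter interval than Gaussian tails do. See Appendix E.

Li et al. also ask whether every linear dictionary needs order $k\log m$ dimensions. A bucketed moment sketch, of the kind used in data streams (Ganguly, 2007), shows that the answer is no when $\log m\gg k$.

**Proposition 6.2 (Buckets).** *If $d/k^2\to\infty$, some dictionary admits reliable readouts for $r$-way conjunction, however large $m$ is.*

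*Proof.* Split the features evenly into $\lfloor d/3\rfloor$ buckets, each with three coordinates. Store feature $j$ as $(1,j,j^2)$ in its bucket. With probability $1-O(k^2/d)$, no bucket has two active features. The sum of $1-(i-j)^2$ over active $j$ in the bucket of $i$ is linear in $u$. On that event it equals $1$ for active $i$ and is at most $0$ otherwise. Add $r$ such reads and threshold at $r-\frac12$. ∎

## 7 Discussion

On balanced incoherent dictionaries, the box and the ball describe the best possible threshold layer. Two questions remain. For random dictionaries outside the range $\log m=o(\sqrt k)$, our converse covers only Gaussian entries and gate-local rules. The optimal dimension over all dictionaries is also undetermined, and Section 6 shows that it can be smaller than $d_{\rm box}$.

# Appendix

## A Guide and limiting geometry

Appendices B and C are independent of each other, and both use Lemma A.1. We condition on any randomness of the readouts. Estimates in the converses are uniform over readouts and tuples.

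Besides the Berry–Esseen, Bernstein and Hanson–Wright inequalities and standard sub-Gaussian norm bounds (Vershynin, 2018), we use three results.

- **Gebelein's inequality** (Janson, 1997, Chapter 10). Let $A,B$ be jointly Gaussian standard vectors whose cross-covariance has operator norm $\rho$. Square-integrable functions of $A$ and of $B$ have correlation at most $\rho$ in modulus.
- **Hoeffding's comparison** (1963, Theorem 4). The moment generating function of a sum sampled without replacement is at most that of the sum sampled with replacement.
- **Tikhomirov's bound** (2016, Theorem 1). Fix $\delta>1$ and a nonconstant law. There is $c_1>0$ such that, for large $N\ge\delta n$, an $N\times n$ matrix with independent entries of this law, plus any deterministic matrix, has least singular value at least $c_1\sqrt N$ with probability at least $1-e^{-c_1N}$.

Fix a criterion and write $V=V_\bullet$ and $h_z=h_z^\bullet$. Any fixed representation gives $V=O(\lambda_0^2)$. The class $z=0$ has $s_0=|\theta|\le\|a\|_1$ and $h_0(a)\ge(1-o(1))\lambda_0\|a\|_1$. Hence $V\ge(1-o(1))\lambda_0^2$, and $V\asymp\log m$.

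It suffices to prove each claim along a subsequence of any subsequence. We may thus assume
$$\lambda_\sigma/\sqrt V\to b_\sigma,\qquad 0\le b_1\le b_0\le1,\quad b_0>0.$$
Whenever $b_\sigma>0$,
$$b_\sigma^2V/2\sim\log n_\sigma\qquad\text{and}\qquad V=O(\log n_\sigma).\tag{A.1}$$

For the box let $K_z=\prod_l[-b_{z_l},b_{z_l}]$. For the ball let $K_z$ be the centered ball of radius $\varrho_z=(\sum_lb_{z_l}^2)^{1/2}$, and note that $\log N_z=\varrho_z^2V/2+o(V)$. In both cases $h_z/\sqrt V$ converges to the support function $\bar h_z$ of $K_z$.

A *corner* is a pair $c=(z,y)$ with $y$ an extreme point of $K_z$. For the box there are at most $4^r$ corners.

**Lemma A.1.** *(i) For every $a\in\mathbb R^r$ there are corners $c^\pm=(z^\pm,y^\pm)$ with $g(z^+)=1$, $g(z^-)=0$ and*
$$\langle a,z^++y^+\rangle\le\langle a,z^-+y^-\rangle.$$
*(ii) For every $t\in(0,1)$, some representation has $s_z>t\bar h_z(a)$ for all $z$.*

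*Proof.* If (i) fails for $a$, some $\theta$ has $s_z>\bar h_z(a)$ for all $z$. This fixed representation has $\max_zh_z(a)^2/s_z^2<V$ for large $k$, a contradiction.

For (ii), take $t<t'<1$. Comparing side lengths or radii gives $t\bar h_z\le t'h_z/\sqrt V$ for large $k$. Fix one such $k$ and choose a representation with $s_z>t'h_z(a)/\sqrt V$ for all $z$. ∎

## B Proof for gate-local rules

Split $[m]$ evenly into groups $\mathcal B_1,\dots,\mathcal B_r$ and condition on $k_l=|S\cap\mathcal B_l|$. With probability tending to one, each group has at least $n_\sigma/(2r)$ features of each state $\sigma\in\{0,1\}$. Assume this.

Let $U$ have columns $U_l=\sqrt{d/k_l}\sum_{i\in S\cap\mathcal B_l}e_i$. It is a standard Gaussian $d\times r$ matrix independent of $S$, and $u=\sqrt{k/d}\,U\omega$ for the unit vector $\omega_l=\sqrt{k_l/k}$. Given $U$, the groups are independent. For a feature of state $\sigma$ in $\mathcal B_l$, the vector $\sqrt d\,e_i$ has conditional law
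$$\nu_{l,\sigma}=N\bigl(\sigma U_l/\sqrt{k_l},\ (1-\sigma/k_l)\mathrm{Id}\bigr).$$

**Planted laws.** For a box corner $c=(z,y)$, define
$$\Gamma_{ll'}=z_l\mathbf 1\{l=l'\}/\sqrt{k_l}+y_l\omega_{l'}/\sqrt k,$$
so that $\|\Gamma\|=O(k^{-1/2})$. Under $Q_c$, draw independently a uniform $I\in\prod_l\mathcal B_l$, a standard Gaussian $d\times r$ matrix $Y$, and a matrix $Z$ with independent $N(0,\mathrm{Id}-\Gamma^\top\Gamma)$ rows. Put $E_I=Y/\sqrt d$ and $U=Y\Gamma+Z$. Then $U$ has its true law, and
$$u=\sqrt{k/d}\,U\omega=E_I(z+y)+\sqrt{k/d}\,Z\omega.\tag{B.1}$$
Let $\mathcal W_c$ be the event that the rule of gate $I$, applied to $E_I$ and $u$, outputs $1-g(z)$.

### B.1 Some corner is wrong

Normalize $w=w_I$ to unit length, representing a constant gate by an infinite bias. Apply Lemma A.1(i) to $a=E_I^\top w$. Set $t=\sqrt{d/k}\,(\theta_I-\langle a,z^++y^+\rangle)$ and
$$f_c(s)=\mathbf 1\{c=c^+,\ s\le t\}+\mathbf 1\{c=c^-,\ s>t\}.$$
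These functions depend only on $(I,Y)$, and $\sum_cf_c=1$. By (B.1), under $Q_c$ we have $\mathbf 1_{\mathcal W_c}\ge f_c(\zeta)$, where $\zeta=\langle w,Z\omega\rangle$.

Put $\eta=k^{-1/2}$ and split $Z=\sqrt{1-\eta}\,G+Z'$ into independent Gaussian matrices, with $G$ standard. Then
$$U=\sqrt{1-\eta}\,G+\sqrt\eta\,G',\qquad G'=(Y\Gamma+Z')/\sqrt\eta.$$
The matrix $G'$ is standard, and its cross-covariance with $Y$ has norm $O(k^{-1/4})$. Also $G$ is independent of $(I,Y,G')$.

Given $(I,Y)$, the variable $\zeta_0=\langle w,G\omega\rangle$ is standard normal and $\mathbb E(\zeta-\zeta_0)^2=O(\eta)$. Thus $f_c(\zeta)=f_c(\zeta_0)$ with probability $1-o(1)$. Given $(I,G)$, the matrix $U$ is a function of $G'$, and $f_c(\zeta_0)$ is a function of $Y$. Gebelein's inequality gives, uniformly over measurable sets $A$,
$$Q_c(\mathcal W_c,\ U\in A)\ge\mathbb E\bigl[\mathbb P(U\in A\mid G)\,f_c(\zeta_0)\bigr]-o(1).$$

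Neither the law of $(I,Y,G)$ nor the function $\mathbb P(U\in A\mid G)$ depends on $c$. The right sides therefore sum to $\mathbb P(U\in A)-o(1)$. For $A=\{\sum_cQ_c(\mathcal W_c\mid U)\le\frac12\}$, the left sides sum to at most $\mathbb P(U\in A)/2$, so $\mathbb P(U\in A)\to0$. Hence, with probability tending to one,
$$\max_cQ_c(\mathcal W_c\mid U)\ge4^{-r}/2.\tag{B.2}$$

### B.2 The cost of one position

Fix $c$ and process the active positions first, relabelling accordingly. Let $\ell_l$ be the log density, relative to $\nu_{l,z_l}$, of the $Q_c$-law of $Y_l$ given $(U,Y_1,\dots,Y_{l-1})$. We claim
$$Q_c\bigl(\ell_l\le(1-\varepsilon/2)\log n_{z_l}\text{ for all }l\bigr)\to1.\tag{B.3}$$

Given $U$, the matrix $Y$ has mean $U\Gamma^\top$ and independent rows with covariance $\mathrm{Id}-\Gamma\Gamma^\top$. If $b_{z_l}=0$, positions $1,\dots,l$ are active and unshifted, so $\ell_l=0$.

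Otherwise, in each row the two conditional variances $\tau^2$ and $\tau_0^2$ are $1+O(1/k)$. The difference $\mu$ of the means is the corresponding entry of $y_lU\omega/\sqrt k$, plus a regression on earlier residuals with coefficients $O(1/k)$. Those residuals are independent of $U$, so $\mu$ is centered Gaussian with variance $y_l^2/k+O(k^{-2})$. The row contributes
$$\log(\tau_0/\tau)-\chi^2/2+(\mu+\tau\chi)^2/(2\tau_0^2),$$
where $\chi$ is standard normal and independent of $\mu$. This has mean $y_l^2/(2k)+O(k^{-2})$ and variance $O(1/k)$.

The rows are independent and $d\le(1-\varepsilon)kV$. So $\ell_l$ has mean at most $(1-\varepsilon)b_{z_l}^2V/2+o(V)$ and variance $O(V)$. Chebyshev's inequality and (A.1) prove (B.3).

### B.3 Assembling a wrong gate

By (B.2) and (B.3), for all $U$ outside a set of vanishing probability there is a corner $c$ such that the intersection $F$ of $\mathcal W_c$ with the event in (B.3) has
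$$Q_c(F\mid U)\ge\delta:=4^{-r-1}.$$
Fix such $U$ and $c$, and return to the true model.

For a set $H\subseteq\mathcal B_l\times\mathbb R^d$, let $M$ count the features of state $z_l$ with $(i,\sqrt d\,e_i)\in H$. Given $S$, inactive columns are independent, and two active columns of the group have correlation $-1/(k_l-1)$. Gebelein's inequality gives $\operatorname{Var}(M\mid S)\le2\mathbb E(M\mid S)$. Moreover, $\mathbb E(M\mid S)$ is a combination of negatively correlated indicators with coefficients in $[0,1]$, so its variance is at most its mean. Therefore
$$\mathbb P(M=0)\le\frac3{\mathbb EM},\qquad \mathbb EM\ge\frac{n_{z_l}}{2r}\,(\mathrm{Unif}(\mathcal B_l)\otimes\nu_{l,z_l})(H).\tag{B.4}$$

Suppose features from the first $l-1$ groups have been chosen so that the $Q_c$-probability of $F$, given their labels and columns, is at least $\delta2^{1-l}$. Let $H$ consist of the next choices that keep it at least $\delta2^{-l}$. Then $H$ has conditional $Q_c$-probability at least $\delta2^{-l}$.

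The bound on $\ell_l$ in (B.3) holds on $H$, because $\ell_l$ depends only on the first $l$ choices and $F$ is still possible. Changing measure gives $\mathbb EM=\Omega(n_{z_l}^{\varepsilon/2})$. Group $l$ is independent of the earlier groups, so (B.4) supplies the next feature with probability $1-o(1)$.

After $r$ steps we have an actual gate of class $z$ in $F$. It is wrong, which proves Theorem 3.1. ∎

## C Proofs for arbitrary readouts

Fix $\gamma>0$ with $\max_iP_{ii}\le1-\gamma$. Put $\pi=d_\bullet/m$, so that $\pi/(1-\pi)=pV$. From $P^2=P$, for $i,i'\in T$ and $|T|\le2r$,
$$\frac1p\sum_{j\notin T}P_{ij}P_{i'j}=\mathbf 1\{i=i'\}(1-P_{ii})^2V_i+O(\kappa).\tag{C.1}$$

### C.1 Planted laws

Until Section C.5, assume $d\le(1-\varepsilon)d_\bullet$. Call $i$ *good* if $P_{ii}\le(1-\varepsilon/2)\pi$. Since $\operatorname{tr}P\le d+1$ and $d_\bullet\to\infty$, at least $\varepsilon m/3$ features are good for large $k$. They satisfy
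$$V_i\le(1-\varepsilon/2)V.\tag{C.2}$$
We consider only tuples of good features, and index a tuple's positions by its features.

Under $\mathbb P_0$, let $\xi$ have independent Bernoulli$(p)$ coordinates. Obtain $x$ from $\xi$ by deleting or adding uniformly chosen ones until exactly $k$ remain. Then $x$ has the required law. We use the same map $\xi\mapsto x$ under every law below.

For a tuple $I$ and a corner $c=(z,y)$, put
$$\alpha=(\mathrm{Id}-P_{II})^{-1}y,\qquad\Delta_j=\sum_{i\in I}\alpha_iP_{ij}\quad(j\notin I).$$
Then $\alpha_i=y_i/(1-P_{ii})+O(\kappa p)$ and $\Delta_j=O(\kappa p)$. Let $Q_{I,c}$ be the product Bernoulli law with parameters $q_I=z$ and $q_j=p+\Delta_j$ off $I$. Let $\Lambda_{I,c}$ be its density relative to $\mathbb P_0$.

For $v\in L$ we have $P_{I,I^c}v_{I^c}=(\mathrm{Id}-P_{II})v_I$. Hence
$$\sum_{j\notin I}v_j\Delta_j=\langle v_I,y\rangle.\tag{C.3}$$
For any two tuples, possibly equal, and any bounded shifts $y,y'$, (C.1) gives
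$$\frac1p\sum_{j\notin I\cup I'}\Delta_j\Delta'_j=\sum_{i\in I\cap I'}y_iy'_iV_i+O(\kappa).\tag{C.4}$$

**Lemma C.1.** *Fix $\eta>0$. Let $v\in L$ satisfy $v\perp\mathbf 1$ and $p\|v\|^2=1$, and put $\zeta_I=\sum_{j\notin I}v_j(\xi_j-p)$.*

*(a) For large $k$, $\sup_t\mathbb P_0(|\zeta_I-t|\le2\eta)\le C_\gamma\eta$, where $C_\gamma$ depends only on $\gamma$.*

*(b) With $Q_{I,c}$-probability $1-o(1)$, we have $x_I=z$ and $|\langle v,x-\xi\rangle|\le\eta$.*

*Proof.* (a) The set $T=I\cup\{j:|v_j|>\eta\}$ has size at most $r+1/(p\eta^2)$. Since $Pv=v$, Gershgorin's theorem gives
$$p\|v_T\|^2\le\|P_{TT}\|\le1-\gamma+\kappa p|T|=1-\gamma+o(1).$$
The terms outside $T$ thus have total variance at least $\gamma/2$, and each is bounded by $\eta$. Condition on $\xi_T$ and apply Berry–Esseen to their sum.

(b) We have $\gamma P_{ii}\le\sum_{j\ne i}P_{ij}^2\le m\kappa^2p^2$. Hence $v_i^2\le P_{ii}/p=o(k)$ for every $i$. Applying (C.3) to $\mathbf 1$ shows that the number of flipped coordinates is $O_{\mathbb P}(\sqrt k)$.

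Consider the set of ones and the set of zeros of $\xi$ outside $I$. With probability $1-o(1)$, both have size at least $k/2$. By (C.3), $v\perp\mathbf 1$ and Chebyshev's inequality, the sum of $v_j$ over either set is $o_{\mathbb P}(\sqrt k)$. The average of $v_j^2$ over either set is $O_{\mathbb P}(1/k)$.

The flips avoid $I$ with probability $1-o(1)$, and they then form a uniform subset of one of these two sets. Their $v$-sum has conditional mean $o_{\mathbb P}(1)$ and conditional variance $O_{\mathbb P}(k^{-1/2})$. ∎

**Lemma C.2.** *Let $\tau_j\in\mathbb R^2$, and let $F\in C^2(\mathbb R^2)$ have bounded Hessian. For independent $\xi_j\sim{\rm Bernoulli}(q_j)$, put $\Phi(q)=\mathbb EF(\sum_j\tau_j(\xi_j-q_j))$. Then, for every $q\in[0,1]^m$,*
$$|\Phi(q)-\Phi(p\mathbf 1)|\le\|\nabla^2F\|_\infty\sum_j|q_j-p|\,\|\tau_j\|^2.$$

*Proof.* Let $W$ be the sum, and let $W^0,W^1$ be its values with $\xi_j$ set to $0,1$. Then
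$$\partial_j\Phi=\mathbb E\bigl[F(W^1)-F(W^0)-\langle\tau_j,\nabla F(W)\rangle\bigr].$$
Since $W\in\{W^0,W^1\}$, Taylor's theorem bounds its modulus by $\|\nabla^2F\|_\infty\|\tau_j\|^2$. Integrate along the segment from $p\mathbf 1$ to $q$. ∎

### C.2 A weighted error count

Write gate $I$ as $\mathbf 1\{\langle v,x\rangle>\theta\}$ with $v\in L$ and $v\perp\mathbf 1$. If $v\ne0$, normalize so that $p\|v\|^2=1$. Put $\zeta_{I,c}=\sum_{j\notin I}v_j(\xi_j-q_j)$. When $\xi_I=z$, (C.3) gives
$$\langle v,\xi\rangle=\langle v_I,z+y\rangle+p\sum_{j\notin I}v_j+\zeta_{I,c}.\tag{C.5}$$

Apply Lemma A.1(i) to $a=v_I$ and set
$$t=\theta-p\sum_{j\notin I}v_j-\langle v_I,z^++y^+\rangle.$$
Fix $\eta>0$ and a smooth $\varphi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,\eta]$ and equals one on $[2\eta,\infty)$. Define
$$\varphi_{I,c^+}(s)=\varphi(t-s),\qquad\varphi_{I,c^-}(s)=\varphi(s-t),$$
and let $\varphi_{I,c}=0$ for all other corners. If $v=0$, the gate is constant. In that case take $\varphi_{I,c}=1$ for one corner whose target differs from the output, and $0$ for the rest. In both cases $\sum_c\varphi_{I,c}\le1$.

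For $J\subseteq I$, let $\Delta^J$ be the perturbation built from the shift $y\mathbf 1_J$, and put
$$W_J=\frac1p\sum_{j\notin I}\Delta_j^J(\xi_j-p),\qquad\Sigma_J=\sum_{i\in J}y_i^2V_i.$$
By (C.4), under $Q_{I,c}$ the variable $W_J$ has mean $\Sigma_J+O(\kappa)$ and variance $O(V)$.

Let $\mathcal T_{I,c}$ be the event in Lemma C.1(b), intersected with the events $W_J\le\Sigma_J+V^{2/3}$ for all $J\subseteq I$. Then $Q_{I,c}(\mathcal T_{I,c})\to1$. Set
$$f_{I,c}=\mathbf 1_{\mathcal T_{I,c}}\,\varphi_{I,c}(\zeta_{I,c}).$$

If $\Lambda_{I,c}f_{I,c}>0$, then gate $I$ is wrong on $x$. Indeed $x_I=z$, and for $v\ne0$, (C.5) gives $\langle v,x\rangle<\theta$ at $c^+$ and $\langle v,x\rangle>\theta$ at $c^-$.

Since $\sum_{j\notin I}|q_j-p|v_j^2=O(\kappa)$, Lemmas C.2 and C.1(a) yield
$$\sum_c\mathbb E_{Q_{I,c}}f_{I,c}=\sum_c\mathbb E_0\varphi_{I,c}(\zeta_I)+o(1)\ge1-C_\gamma\eta-o(1).\tag{C.6}$$

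### C.3 The box converse

Let $M$ be the average over good tuples $I$ of $\sum_c\Lambda_{I,c}f_{I,c}$. We prove
$$\mathbb E_0M^2\le1+o(1).\tag{C.7}$$
With (C.6) and Cauchy–Schwarz, this gives $\mathbb P(X>0)\ge\mathbb P_0(M>0)\ge(1-C_\gamma\eta)^2-o(1)$ for small $\eta$. Letting $\eta\to0$ proves the converse.

Fix corners $c,c'$, and use primes for objects attached to $(I',c')$. Independence gives
$$Z:=\mathbb E_0\Lambda\Lambda'=\prod_jZ_j,\qquad Z_j=1+\frac{(q_j-p)(q_j'-p)}{p(1-p)}.$$
A feature in exactly one tuple has $Z_j=1+O(\kappa)$. A shared feature has $Z_j=1/p$ if it is active in both, $1/(1-p)$ if it is inactive in both, and $0$ otherwise.

When $Z>0$, the function $\Lambda\Lambda'/Z$ is the density of a product law $\bar Q$ with $\bar q_j=q_jq_j'/(pZ_j)$. Off $I\cup I'$,
$$\bar q_j-q_j=\frac{q_j(1-q_j)}{p(1-p)}\,\frac{\Delta_j'}{Z_j}=\frac{q_j(1-q_j)}{p(1-p)}\Delta'_j+O(\kappa\Delta_j'^2).\tag{C.8}$$

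**Disjoint tuples.** By (C.4) and $1+s\le e^s$, we have $Z\le1+O(\kappa)$. Write $\operatorname{av}$ for the average over disjoint pairs $(I,I')$. Given $I$, each entry of $I'$ is uniform on $\Omega(m)$ features.

We first show that the second planting barely moves the first score. The $\bar Q$-mean of $\zeta_{I,c}$ is $\mu=\sum_{j\notin I}v_j(\bar q_j-q_j)$. Put
$$\tilde v_j=v_j\,\frac{q_j(1-q_j)}{p(1-p)}.$$
This vector vanishes on $I$, does not depend on $I'$, and satisfies $|\tilde v_j|\le2|v_j|$. By (C.8),
$$|\mu|\le C\sum_{i\in I'}\Bigl(|(P\tilde v)_i|+|v_i|+\sum_j|v_j|P_{ij}^2\Bigr).$$
Summed over all $i\in[m]$, each of the three terms is $O(\sqrt m\,\|v\|)$. For the third, use $\sum_iP_{ij}^2=P_{jj}\le1$. Hence $\operatorname{av}|\mu|=O(k^{-1/2})$, and the same holds for the primed mean.

Now apply Lemma C.2 to $F(s,s')=\varphi_{I,c}(s)\varphi_{I',c'}(s')$, with $\tau_j=(v_j\mathbf 1\{j\notin I\},\,v'_j\mathbf 1\{j\notin I'\})$. Off $I\cup I'$ we have $|\bar q_j-p|=O(\kappa p)$, so
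$$\operatorname{av}\sum_j|\bar q_j-p|\,\|\tau_j\|^2\le O(\kappa)+\operatorname{av}\bigl(\|v_{I'}\|^2+\|v'_I\|^2\bigr)=O(\kappa+1/k).$$
The first two derivatives of $F$ are bounded in terms of $\eta$ alone. Consequently
$$\operatorname{av}\mathbb E_0[\Lambda\Lambda'ff']\le\operatorname{av}\mathbb E_0\bigl[\varphi_{I,c}(\zeta_I)\varphi_{I',c'}(\zeta_{I'})\bigr]+o(1).$$
Summing over $c,c'$ bounds the contribution of disjoint pairs by $1+o(1)$.

**Overlapping tuples.** Fix a pattern of $s\ge1$ shared features. Such pairs form a fraction $O(m^{-s})$ of all pairs. We may assume that the shared states agree, since otherwise $Z=0$. Let $s_1$ of the shared features be active, and put
$$J=\{i\in I\cap I':y_i=y_i'\ne0\}.$$
The other shared features have $y_iy_i'\le0$, so (C.4) gives
$$Z\le Cp^{-s_1}\exp\bigl(\Sigma_J/(1-p)\bigr).$$

Suppose $J\ne\emptyset$, and put $\omega_j=\Delta^J_j/p=O(\kappa)$. Then
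$$\log\mathbb E_{\bar Q}e^{-W_J}\le-\sum_{j\notin I}(\bar q_j-p)\omega_j+\bigl(\tfrac12+O(\kappa)\bigr)\sum_{j\notin I}\bar q_j\omega_j^2.$$
Coordinates in $I'$ contribute $O(\kappa)$. Elsewhere, (C.8) gives $\bar q_j-p=\Delta_j+(1+O(\kappa))\Delta'_j$. By (C.4) and Cauchy–Schwarz, the two sums are $2\Sigma_J+o(V)$ and $\Sigma_J+o(V)$. The truncation $W_J\le\Sigma_J+V^{2/3}$ and Markov's inequality therefore give
$$\bar Q(\mathcal T_{I,c})\le\exp\bigl(-\Sigma_J/2+o(V)\bigr).$$

Every $i\in J$ has $b_{z_i}>0$. Using (A.1) and (C.2),
$$\mathbb E_0[\Lambda\Lambda'ff']\le Z\,\bar Q(\mathcal T_{I,c})\le Cp^{-s_1}\prod_{i\in J}n_{z_i}^{1-\varepsilon/3}.$$
For $J=\emptyset$ this follows from the bound on $Z$ alone. Since $m^{-s}p^{-s_1}\le\prod_{i\in I\cap I'}n_{z_i}^{-1}$, the pattern contributes $O(k^{-\varepsilon/3})$. There are boundedly many patterns and corners, which proves (C.7). ∎

### C.4 The ball converse

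Fix $\eta$ small. By (C.6), each good tuple has a corner $c=(z,y)$ under whose planted law it is wrong with probability at least $1/3$. On $\{\xi_I=z\}$, write $\Lambda_{I,c}=e^\ell/\mathbb P_0(\xi_I=z)$.

If $\varrho_z=0$, then $\ell=0$. Otherwise, since $\Delta_j=o(p)$, the $Q_{I,c}$-mean of $\ell$ is $(\frac12+o(1))\sum_j\Delta_j^2/p$, and its variance is $O(\sum_j\Delta_j^2/p)$. By (C.2) and (C.4), these are at most $(1-\varepsilon/2+o(1))\log N_z$ and $O(\log N_z)$.

In both cases $\ell\le(1-\varepsilon/3)\log N_z$ with probability $1-o(1)$. Thus
$$\mathbb P(I\text{ is wrong})\ge\tfrac14\,\mathbb P_0(\xi_I=z)\,N_z^{-1+\varepsilon/3}=\Omega(m^{-r}k^{\varepsilon/3}).$$
Summing over the $\Omega(m^r)$ good tuples gives $\mathbb EX\to\infty$. This completes Theorem 4.2(i). ∎

### C.5 Achievability

Assume $\min_iP_{ii}\ge(1+\varepsilon)\pi$, and put $t=(1+\varepsilon)^{-1/2}$. Then $V_i\ge V/t^2$. Also $\pi\le1/(1+\varepsilon)$, so $P_{ii}\ge\pi=pV(1-\pi)=\Omega(pV)$.

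Let $I$ be any tuple of at most $r$ features, and fix $a\ne0$. Given $x_I=z$,
$$\langle a,R_I-z\rangle=o(1)+\sum_{j\notin I}\beta_jx_j,\qquad\beta_j=\sum_{i\in I}a_iP_{ij}/P_{ii}.$$
Incoherence, the identity $P\mathbf 1=\mathbf 1$ and (C.1) give, respectively,
$$\max_{j\notin I}|\beta_j|=O(\kappa/V),\qquad p\sum_{j\notin I}\beta_j=O(1/V),\qquad p\sum_{j\notin I}\beta_j^2\le(t^2+o(1))\frac{\|a\|^2}V.$$
By Hoeffding's comparison and Bernstein's inequality, for each fixed $s>0$,
$$\mathbb P\bigl(\pm\langle a,R_I-z\rangle\ge s\mid x_I=z\bigr)\le\exp\Bigl(-(1-o(1))\frac{Vs^2}{2t^2\|a\|^2}\Bigr).\tag{C.9}$$

Take $(a,\theta)$ from Lemma A.1(ii). For the ball, use $s=s_z>t\varrho_z\|a\|$ in (C.9). Since $\log N_z=\varrho_z^2V/2+o(V)$, we get $\mathbb EX\to0$.

For the box, choose $\eta>0$ with $s_z>t\bar h_z(a)+\eta\|a\|_1$ for all $z$. Apply (C.9) to single features. Since $\log n_\sigma=b_\sigma^2V/2+o(V)$, a union bound gives $|R_i-x_i|\le tb_{x_i}+\eta$ for all $i$, with probability tending to one. On that event every gate is correct. ∎

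## D Proof for random dictionaries

**Lemma D.1.** *Under the hypotheses of Theorem 5.1, let $k\le d\le(1-\gamma)m$ for a fixed $\gamma>0$. With probability $1-O(m^{-r-1})$,*
$$\max_{i,j}\bigl|P_{ij}-(d/m)\mathbf 1\{i=j\}\bigr|=O\bigl(\sqrt{d\log m}/m\bigr).$$

*Proof.* Put $a_j=(1,\sqrt d\,e_j)$ and $A=\sum_ja_ja_j^\top$. Let $A_{-i}$ and $A_{-ij}$ omit the indicated terms.

Let $Y$ be the matrix with rows $\sqrt d\,e_l$ for $l\ne i,j$. Apply Tikhomirov's bound to each matrix obtained by adding $s\mathbf 1$ to one column of $Y$, where $s\in m^{-1}\mathbb Z$ and $|s|\le m$. Outside an event of probability $e^{-\Omega(m)}$, for all pairs $i,j$, these matrices have least singular value $\Omega(\sqrt m)$, and $\|Y\|\le C\sqrt m$.

A unit vector $w$ has a coordinate of modulus at least $m^{-1/2}$. Choosing $s$ for that coordinate gives $\|Yw+t\mathbf 1\|=\Omega(\sqrt m)$ whenever $|t|\le\sqrt m$. For all $(w,t)$ we also have $\|Yw+t\mathbf 1\|\ge|t|\sqrt{m-2}-C\sqrt m\,\|w\|$. Together these bounds show that $\|A_{-ij}^{-1}\|=O(1/m)$. We may further assume $\max_j\|a_j\|=O(\sqrt d)$.

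By the Woodbury identity, the $\{i,j\}$ block of $P$ is $\mathrm{Id}-(\mathrm{Id}+B)^{-1}$, where $B=[a_i\ a_j]^\top A_{-ij}^{-1}[a_i\ a_j]\succeq0$. Hence $|P_{ij}|\le|a_i^\top A_{-ij}^{-1}a_j|$. The vector $A_{-ij}^{-1}a_j$ is independent of $a_i$ and has norm $O(\sqrt d/m)$. Sub-Gaussian tails and a union bound give the off-diagonal estimate.

On the diagonal, $P_{ii}=\beta_i/(1+\beta_i)$ with $\beta_i=a_i^\top A_{-i}^{-1}a_i$. The Hanson–Wright inequality, with a sub-Gaussian bound for the linear term, gives
$$\beta_i=\operatorname{tr}A_{-i}^{-1}+O\bigl(\sqrt{d\log m}/m\bigr)$$
for all $i$ with the stated probability. By interlacing, $\operatorname{tr}A_{-i}^{-1}=\operatorname{tr}A^{-1}+O(1/m)$. So the leverages agree up to the claimed error, and their average is $(d+1)/m$. ∎

*Proof of Theorem 5.1.* We have $k\ll d_\bullet=O(k\log m)$. For $d\asymp d_\bullet$ with $d\le(1-\gamma)m$, the event of Lemma D.1 gives balance and incoherence, with $\kappa=O(\log m/\sqrt k)$. Theorem 4.2 applies to every sequence of dictionaries in this event, and hence uniformly on it. The complement contributes $O(1/m)$ to $\mathbb EX$.

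For the converse, append independent rows until there are $\lfloor(1-\varepsilon)d_\bullet\rfloor$. This only enlarges $L$, so Theorem 4.2(i) applies.

For achievability, put $d'=\lceil(1+\varepsilon/3)d_\bullet\rceil$. If $d'\le m/(1+\varepsilon/3)$, keep $d'$ rows and use Theorem 4.2(ii). Otherwise $d/m$ exceeds a constant greater than one, because $(1+\varepsilon/3)^2<1+\varepsilon$. By Tikhomirov's bound, $E$ then has rank $m$ with probability $1-e^{-\Omega(m)}$. In that case $x$ is a linear function of $u$, and every gate can be computed exactly. ∎

## E Proof for coherent dictionaries

The Poisson rate function $\psi(w)=(1+w)\log(1+w)-w$ satisfies
$$\psi(t^2/6\pm t)=t^2/2+t^4/72+O(t^5).$$
Choose $t_0\in(0,1)$ so that both values are at least $\frac12t^2(1+t^2/50)$ for $0<t\le t_0$. Fix an integer $B\ge\max\{1/t_0,1/\kappa_0\}$.

Let $q\to\infty$ through primes, and put $N=\lceil e^{\sqrt q}\rceil$, $m=Nq^2$ and $k=BNq$. Then $\log m\sim\log k$, so the box limits satisfy $b_0=b_1=:b$. Also $pV\to0$, so $d_{\rm box}\sim2k\log m/b^2$.

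Choose $b'<b$ so close to $b$ that $(b/b')^2<1+t^2/100$, where $t=b'/B\le t_0$. Set
$$D=\Bigl\lceil\frac{2\log m}{Bt^2(1+t^2/100)}\Bigr\rceil=O(\sqrt q).$$

The features are the points of $N$ disjoint copies of $\mathbb F_q^2$. The rows of $E$ are the indicators of the lines in $D$ fixed directions in each copy. Thus
$$d=NDq\sim\frac{2k\log m}{b'^2(1+t^2/100)},$$
which is eventually at most $(1-\delta)d_{\rm box}$ for some fixed $\delta>0$.

Within a plane, centered indicators of nonparallel lines are orthogonal. Hence $P$ is block diagonal, and inside a block
$$P_{ij}=\frac{\langle e_i,e_j\rangle}q-\frac{D-1}{q^2}.$$
Distinct points share at most one line. Therefore $\kappa\le1/(pq)=1/B\le\kappa_0$, and $P_{ii}\le D/q\to0$.

Finally, $\langle e_i,u\rangle=Dx_i+W_i$, where $W_i$ counts the active points among the $D(q-1)$ other points on the chosen lines through $i$. This variable is hypergeometric with mean $DB(1-1/q)$. Hoeffding's comparison and Chernoff's bound give
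$$\mathbb P\Bigl(\Bigl|\frac{W_i}{DB}-1-\frac{t^2}6\Bigr|>t\Bigr)\le2\exp\Bigl(-(1-o(1))\frac{DBt^2}2\Bigl(1+\frac{t^2}{50}\Bigr)\Bigr)=o(1/m).$$
With probability tending to one, every read $\langle e_i,u\rangle/D-B(1+t^2/6)$ is therefore within $b'$ of $x_i$. Lemma A.1(ii) gives a representation with $s_z>b'\|a\|_1$ for all $z$. Applied to these reads, it makes every gate correct. This proves Proposition 6.1. ∎
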